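# TIGHT LOSS BOUNDS FOR MULTI-AGENT POLICY GRADIENT WITH MOVING BYZANTINE ATTACKERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Median-based multi-agent policy gradient aims at a stationary point when $q<M/2$ of $M$ agents are Byzantine, even if the compromised set changes over time. In this paper, we determine how good a policy any controller can find in this model. Agents have private bounded losses and report only their current gradients. Attackers select their targets after seeing the broadcast. Policies are analytic, have bounded scores, and are optimized over a parameter box. With one action component per agent, the minimax normalized excess loss is

$$\Theta\Big(\min\Big\{1,\frac qM\Big(1+\sqrt{\frac{MT}{\log n}}\Big)\Big\}\Big)\quad\text{or}\quad\Theta\Big(\min\Big\{1,\frac qM\Big(1+\frac{\sqrt{M/(1-\gamma)}}{\log b}\Big)\Big\}\Big).$$

The first rate is for $n$ trajectories per agent of length $4\le T\le 1/(1-\gamma)$, once $n$ exceeds a polynomial whose degree is proportional to the parameter dimension. The second is for infinite-horizon gradients with discount $\gamma\ge1/2$, rounded to $b$ binary places, once $b$ exceeds a squared logarithm of the problem size. Under the same conditions, fixed attackers cost only $\Theta(q/M)$.

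## 1. INTRODUCTION

In cooperative multi-agent reinforcement learning (RL), several agents share an environment but have their own loss functions. A center controller looks for a policy with small total loss, using the policy gradients that the agents report. Some reports may be forged by Byzantine attackers.

Cao and Lai [1] proposed the median-based multi-agent policy gradient method (MMPG) for this problem. Their model combines private bounded losses, gradient messages, and a compromised set that may change in every iteration. They give a bound on the average squared gradient norm for any minority of attackers. It is natural to ask whether a better controller could turn this into a guarantee on the loss itself.

There have been many works on the limits of Byzantine-robust learning. [2] proved an error floor for heterogeneous data. [3] obtained tight bounds and a breakdown point under a gradient dissimilarity condition, and [4, 5] gave further tight analyses. The lower bound of [3] uses fixed attackers, and its matching algorithm aggregates each round separately, so that theory does not distinguish fixed from moving attackers. For a common objective, [6, 7] studied how attackers exploit gradient noise when history is unavailable or identities change. In RL with a common objective, [8, 9] designed robust policy gradient methods, and [10] proved a lower bound for Q-learning. [11] showed that, for convex losses, a gradient perturbation $\epsilon$ over a radius $R$ forces an excess loss of order $\epsilon R$.

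In this paper, we find the optimal excess loss in the model of [1] up to constants, for analytic policies with bounded scores and sufficiently large sampling or precision budgets (Theorem 4). Fixed attackers cost $\Theta(q/M)$, so no argument with a fixed compromised set can prove more. Attackers who move after seeing the broadcast can cost polynomially more. With $n$ trajectories of length $T\le 1/(1-\gamma)$ and one action component per agent, about $\sqrt{M\log n/T}$ attackers force a constant excess loss. For long horizons a single attacker suffices, even when all agents share an optimal policy. For infinite-horizon gradients with $b$ binary places, extra precision helps only through a factor $\log b$. To the best of our knowledge, these rates are new.

Our lower bounds use the classical two-point method, as in [2, 3, 11]. The main task is to build RL problems in which few agents carry information at any one policy. Our upper bound combines decoding with outliers, as in robust polynomial regression [12], with quantitative analytic continuation [13, 14]. In particular, the factor $\log b$ reflects the exponential loss of digits along a strip described in [14].

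## 2. MODEL

Consider a Markov decision process (MDP) with general state and action spaces and discount factor $\gamma\in(0,1)$. Agent $m\in\{1,\dots,M\}$ has a loss $l_m(s,a)\in[0,1]$. An action has $J$ components, drawn independently from

$$\mu(a|s;\theta)=\prod_{j=1}^J\mu_j(a^j|s;\theta),\qquad\theta\in\mathbb R^d.$$

When every agent acts, as in cooperative navigation, $J=M$. For a horizon $T\le\infty$, let $H=\sum_{0\le t<T}\gamma^t$ and

$$L_m(\theta)=\frac1H\,\mathbb E_\theta\sum_{t<T}\gamma^tl_m(s_t,a_t),\qquad L=\frac1M\sum_mL_m. \tag{1}$$

These are the objectives of [1] and their truncations, normalized to $[0,1]$.

In each of $K$ rounds, the controller broadcasts some $\theta\in\mathbb R^d$ and every agent replies. We consider two settings.

**Sampled setting.** Here $4\le T\le1/(1-\gamma)$. Each honest agent independently draws $N$ fresh trajectories. As in [1], it sends the average over them of the unbiased G(PO)MDP estimator [15]

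$$\frac1H\sum_{t<T}\Big(\sum_{t'\le t}\nabla\log\mu(a_{t'}|s_{t'};\theta)\Big)\gamma^tl_m(s_t,a_t). \tag{2}$$

The controller chooses $K$ and $N$ with $KN\le n$. We put $Q=JT$ and $\Gamma=\sqrt{\log n}$.

**Rounded setting.** Here $T=\infty$ and $\gamma\ge1/2$. Each honest agent sends $\nabla L_m(\theta)$, with every coordinate rounded to the nearest multiple of $2^{-b}$. Any finite $K$ is allowed. We put $Q=J/(1-\gamma)$ and $\Gamma=\log b$.

In both settings, $Q$ counts the action draws within the effective horizon.

After each broadcast, *moving* attackers select at most $q$ agents and replace their messages arbitrarily, where $1\le q<M/2$. *Fixed* attackers must select the same agents in all rounds.

The controller may be adaptive and randomized, and it knows who sent each message. It outputs $\hat\theta\in\Theta=[-\pi,\pi]^d$, whose excess loss is

$$\mathcal E(\hat\theta)=L(\hat\theta)-\min_\Theta L.$$

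Let $\mathcal R$ be the infimum over controllers of the worst-case expected excess loss against moving attackers. The worst case ranges over all attacks and all problems satisfying Assumptions 1 and 2 below. Define $\mathcal R_{\rm fix}$ likewise for fixed attackers. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3. ALGORITHM

In this section, we describe a controller that attains the optimal rates. It searches a grid exhaustively, and we make no claim of computational efficiency.

The main idea is to estimate $L_m(\theta)-L_m(0)$ by integrating agent $m$'s reports along a segment, which is cut into windows. Within one window, only a few agents can be attacked frequently, and their contributions are clipped. For all other agents, analyticity allows the forged reports to be corrected.

Let $D_r=\{z\in\mathbb C:|\operatorname{Im}z|<r\}$. Let $\mathcal F$ be the set of holomorphic functions on $D_r$ that are real on $\mathbb R$ and bounded in modulus by $A/r$. Write $\operatorname{clip}$ for projection onto $[-1,1]$.

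---

**Algorithm 1** Windowed gradient decoding

**Input:** a finite set $\Theta_0\subset\Theta$, an integer $k\ge1$, and $r,A,w,\eta>0$. Let $W=\lceil\pi/w\rceil$.

**For** each $\theta\in\Theta_0$, put $v=\theta/\pi$ and do Steps 1–3 for each window $[(i-1)w,iw]$, $i=1,\dots,W$:

1. For $j=1,\dots,3k$, broadcast $x_jv$, where $x_j=(i-1)w+jw/(3k)$. Let $y_{m,j}$ be the inner product of agent $m$'s reply with $v$.
2. For each $m$, choose $h_m\in\mathcal F$ with $|h_m(x_j)-y_{m,j}|\le\eta$ for at least $2k$ indices. If none exists, take $h_m=0$.
3. Let $V_{m,i}(\theta)$ be the clipped integral of $h_m$ over the part of the window inside $[0,\pi]$.

**Output** a minimizer over $\Theta_0$ of $V(\theta)=\frac1M\sum_m\operatorname{clip}\big(\sum_iV_{m,i}(\theta)\big)$.

---

## 4. PERFORMANCE ANALYSIS

In this section, we bound the excess loss of Algorithm 1. We first introduce two assumptions. The first is a normalized form of the score bound in [1], and the second is additional.

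**Assumption 1.** *Each $\mu_j$ is a positive density with respect to a fixed measure, and $\|\nabla\log\mu_j(a|s;\theta)\|_1\le2$.*

**Assumption 2.** *Each $\mu_j(a|s;\cdot)$ extends holomorphically to $\{\theta+\mathrm iy:\theta\in\mathbb R^d,\ \|y\|_\infty<1/2\}$, and*

$$|\mu_j(a|s;\theta+\mathrm iy)|\le e^{4\|y\|_\infty^2}\mu_j(a|s;\theta).$$

Both hold for softmax policies $\mu_j\propto e^{\langle\theta,\phi_j(s,a)\rangle}$ with $\|\phi_j\|_1\le1$, since the imaginary shift multiplies the modulus by at most $1/\cos\|y\|_\infty$. They also hold for the von Mises policies on heading angles,

$$\mu_j(a|s;\theta)\propto\exp\big(\cos(a-\phi(s)\theta_1)\big),\qquad a\in\mathbb R/2\pi\mathbb Z,\quad\phi(s)\in\{0,1,2\}, \tag{3}$$

where that factor is at most $\exp(\cosh(2y_1)-1)\le e^{4y_1^2}$. The log-density in (3) has bounded first and second derivatives, so these policies also satisfy the assumptions of [1].

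The first lemma shows that the objectives inherit analyticity.

**Lemma 1.** *Let $f(x)=L_m(\theta+xv)$ with $\|v\|_\infty\le1$. Then $f'$ extends to a member of $\mathcal F$ for*

- *any $0<r\le1/4$ and $A=e^{16Qr^2}$, in the sampled setting;*
- *$r=1/(8\sqrt Q)$ and $A=3$, in the rounded setting.*

*In both settings, $|f'|\le24\sqrt Q$ on $\mathbb R$.*

*Proof.* The density of a trajectory up to time $t$ contains $J(t+1)$ policy factors. At $\theta+(x+\mathrm iy)v$ with $|y|<2r$, its modulus is at most $e^{16J(t+1)r^2}$ times its value at $\theta+xv$. Assumption 1 provides an integrable dominating function locally in $x$. Hence the expected loss at time $t$ extends holomorphically to $D_{2r}$, with modulus at most $e^{16J(t+1)r^2}$.

In the sampled setting, this gives $|f|\le A$ on $D_{2r}$. In the rounded setting, $\gamma e^{1/(4H)}\le1-1/(2H)$. The series for $f$ therefore converges uniformly, and

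$$|f|\le\frac1H\sum_{t\ge0}\gamma^te^{(t+1)/(4H)}\le3.$$

Cauchy's estimate gives $|f'|\le A/r$ on $D_r$. For the last claim in the sampled setting, take $r=1/(4\sqrt Q)$. ∎

The next lemma is an interpolation bound of classical type. It controls a function on a whole window from any third of the nodes.

**Lemma 2.** *Let $h$ be holomorphic on $D_r$ with $|h|\le B$. Suppose $|h|\le\epsilon$ at $k$ of the $3k$ nodes of a window of length $w$. With $\tau=\tanh(\pi w/(4r))$, on that window we have*

$$|h|\le B\tau^k+2\epsilon(17/\tau)^k.$$

*Proof.* Relabel these nodes as $x_1<\dots<x_k$. The function $\beta_j(z)=\tanh(\pi(z-x_j)/(4r))$ maps $D_r$ conformally onto the unit disk and vanishes at $x_j$. On the window, $|\beta_j|\le\tau$. Concavity of $\tanh$ on $[0,\infty)$ gives $|\beta_i(x_j)|\ge\tau|i-j|/(3k)$. Thus the interpolant

$$P(z)=\sum_jh(x_j)\prod_{i\ne j}\frac{\beta_i(z)}{\beta_i(x_j)}$$

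satisfies, throughout $D_r$,

$$|P|\le\epsilon\sum_{j=1}^k\frac{(3k/\tau)^{k-1}}{(j-1)!(k-j)!}=\epsilon\frac{(6k/\tau)^{k-1}}{(k-1)!}\le\epsilon(17/\tau)^k=:E.$$

Since $h-P$ vanishes at all $k$ nodes, $k$ applications of the Schwarz lemma give $|h-P|\le(B+E)\prod_j|\beta_j|$. On the window, it follows that $|h|\le(B+E)\tau^k+E$. ∎

Now we can state the guarantee. For a sufficiently large absolute constant $C_0$, we require

$$n\ge(MQ)^{C_0d}\ \text{ (sampled)},\qquad b\ge C_0\log^2(dMQ)\ \text{ (rounded)}. \tag{4}$$

**Theorem 1.** *Under Assumptions 1 and 2 and condition (4), Algorithm 1 with suitable inputs has expected excess loss at most $C\frac qM(1+\sqrt Q/\Gamma)$ against moving attackers, and at most $Cq/M$ against fixed attackers. The inputs do not depend on $q$.*

*Proof.* By Lemma 1, a grid $\Theta_0$ with at most $(CM\sqrt Q)^d$ points contains a point of excess loss at most $1/M$. Let every agent compute its honest message in every round, whether or not it is replaced. Define the good event to be that all these messages give the queried directional derivative to within $\eta$.

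Assume the good event. Fix a candidate and a window, and put $f_m(x)=L_m(xv)$. Suppose agent $m$ is attacked in at most $k$ of the window's $3k$ rounds. Then $f_m'$ is feasible in Step 2. The chosen $h_m$ fits at least $k$ honest reports, so $|h_m-f_m'|\le2\eta$ at $k$ nodes. By Lemma 2, on the window,

$$|h_m-f_m'|\le\varepsilon:=(2A/r)\tau^k+4\eta(17/\tau)^k.$$

Fewer than $3q$ agents are attacked in more than $k$ of these rounds. All true increments lie in $[-1,1]$, so each such agent contributes an error of at most 2, and clipping never increases an error. Summing over windows gives

$$|V(\theta)-(L(\theta)-L(0))|\le6qW/M+\pi\varepsilon. \tag{5}$$

For fixed attackers, the final clipping replaces $6qW/M$ by $2q/M$. The output has excess loss at most twice the bound in (5), plus $1/M$.

It remains to choose inputs with $\varepsilon\le1/M$ and $W\le C(1+\sqrt Q/\Gamma)$, such that the good event fails with probability at most $1/M$.

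*Sampled setting.* Take

$$k=\Big\lfloor\frac{\log n}{80}\Big\rfloor,\quad r=\tfrac14\min\{1,\sqrt{k/Q}\},\quad w=\frac r5,\quad\eta=n^{-1/8},\quad N=\lceil\sqrt n\rceil,$$

and $A=e^{16Qr^2}\le e^k$. The bound on $W$ follows. Since $\tau=\tanh(\pi/20)$, we have $e\tau<1/2$ and $17/\tau<e^5$. By (4),

$$\varepsilon\le8\sqrt Q\,2^{-k}+4n^{-1/16}\le1/M.$$

Condition (4) also gives $K=3kW|\Theta_0|\le n^{1/16}$, so $KN\le n$.

Each cumulative directional score in (2) is a sum of at most $Q$ martingale differences bounded by 2. Its second moment is at most $4Q$. By Minkowski's inequality, the same bound holds for the inner product of (2) with $v$. Chebyshev's inequality and a union bound give a failure probability of at most

$$\frac{4QMK}{N\eta^2}\le4QMn^{-3/16}\le1/M.$$

*Rounded setting.* Take $r$ and $A$ from Lemma 1, and

$$k=\lfloor b/10\rfloor,\qquad w=\frac r\pi\log b,\qquad\eta=d2^{-b}.$$

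The good event always holds, and $W\le1+8\pi^2\sqrt Q/\log b$. Here $\tau=(\sqrt b-1)/(\sqrt b+1)$, which lies in $[1/2,\,1-1/\sqrt b]$. By (4),

$$\varepsilon\le48\sqrt Q\,e^{-\sqrt b/20}+4d\,2^{-b}34^{b/10}\le1/M.\qquad∎$$

## 5. LOWER BOUNDS

In this section, we show that no controller improves on Theorem 1. The attackers will make a problem look like an attack-free problem with the opposite objective.

Consider two problems, labeled $+$ and $-$, that differ only in their losses. We call the pair *$\delta$-reversible* if $L^++L^-$ is constant and the following holds. For every $\theta\in\mathbb R^d$, there is a set $\mathcal B(\theta)$ of at most $q$ agents such that each other agent's honest message laws in the two problems are within total variation distance $\delta/(MK)$, for all admissible $K$ and $N$. Let

$$\Delta=\max_\Theta L^+-\min_\Theta L^+$$

be the excess loss of the worst policy.

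**Lemma 3.** *For a $\delta$-reversible pair, there is an attack on problem $+$ such that every controller satisfies*

$$\mathbb E_{+,\rm attacked}\,\mathcal E^+(\hat\theta)+\mathbb E_{-,\rm honest}\,\mathcal E^-(\hat\theta)\ge(1-\delta)\Delta.$$

*Proof.* On seeing $\theta$, the attackers take over $\mathcal B(\theta)$ and simulate those agents' messages in problem $-$. Couple this run, round by round, with an attack-free run on problem $-$. The outputs agree with probability at least $1-\delta$. Finally, both excess losses are nonnegative, and $\mathcal E^++\mathcal E^-=\Delta$ on $\Theta$. ∎

Thus, for small $\delta$, a controller that nearly solves problem $-$ without attackers is driven to a nearly worst policy of problem $+$. This holds even if it knows the MDP.

The constructions use the policies (3). Write $\vartheta=\theta_1$. Each action component is $\phi(s)\vartheta+\xi$, where the noises $\xi$ are independent with density proportional to $e^{\cos\xi}$.

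When $\phi=1$, let $p(\vartheta)=\Pr(\cos a^j>0)$. This function is even, and its derivative is a positive multiple of $-\sinh(\sin\vartheta)$, so it decreases on $[0,\pi]$. On $[-\pi/2,\pi/2]$, we have $\int e^{\cos\xi}\ge\pi+2$ and $\int e^{-\cos\xi}\le\pi-2+\pi/4$. Hence $p(0)\ge2/3$ and $p(\pi)=1-p(0)\le1/3$.

As a first example, take $\phi=1$. Give $q$ agents the loss $\mathbf 1\{\cos a^1\le0\}$ in problem $+$ and its complement in problem $-$. Give all other agents zero loss. This pair is $0$-reversible with a fixed set $\mathcal B$, so

$$\Delta\ge\frac q{3M},\qquad\mathcal R_{\rm fix}\ge\frac q{6M}. \tag{6}$$

### 5.1. Sampled gradients

We give different groups of agents different thresholds for a statistic of the trajectory. At any policy, at most one group is near its threshold. Small gradients for the other groups are not enough, because the noise in (2) can reveal the level of the loss. We therefore use two payment schedules that have different costs but exactly the same estimator law.

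**Theorem 2.** *In the sampled setting, for all $d,n\ge1$ and $\delta\in(0,1)$, there is a $\delta$-reversible pair with policies (3) and*

$$\Delta\ge c\min\Big\{1,\frac qM\Big(1+\sqrt{\frac Q{\log(2Mn/\delta)}}\Big)\Big\}.$$

*Moreover, every $L_m^+$ is a nondecreasing function of $|\theta_1|$ on $\Theta$, so $\theta=0$ is optimal for all agents.*

*Proof.* *The MDP.* Let $u=\lfloor T/4\rfloor$ and $I=Ju\ge Q/7$. There are four phases of $u$ steps, with $\phi=1,0,2,0$ respectively. Afterwards, $\phi$ and all losses are zero. The state records the time and the number of first-phase draws with $\cos a^j>0$. Let $Z$ be the final count divided by $I$. Then $IZ$ is binomial with parameters $I$ and $p(\vartheta)$.

*Two schedules.* The schedule $(x_1,x_2)$ charges $\gamma^{T-t}x_1$ at each time $t$ of phase 2, charges $\gamma^{T-t}x_2$ at each time $t$ of phase 4, and charges nothing otherwise. Its normalized cost is $\kappa(x_1+x_2)$, where $\kappa=u\gamma^T/H$. Since $\gamma^T\ge1/4$ and $H\le T$, we have $\kappa\ge1/28$.

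Let $S_1$ and $S_2$ be the sums of $\sin\xi$ over the draws in phases 1 and 3. They are independent and identically distributed. The first coordinate of (2) is

$$\kappa\big[x_1S_1+x_2(S_1+2S_2)\big],$$

and the other coordinates vanish. We use the following schedules.

| Schedule | $(x_1,x_2)$ | Cost | Estimator |
|---|---|---|---|
| High | $(3/4,\,1/4)$ | $\kappa$ | $\kappa(S_1+S_2/2)$ |
| Low | $(0,\,1/2)$ | $\kappa/2$ | $\kappa(S_1/2+S_2)$ |

Exchanging $S_1$ and $S_2$ shows that always using High and always using Low give the same message law, which we call $\nu_N$.

*Thresholds.* Put

$$w=\sqrt{\frac{\log(2Mn/\delta)}{2I}},\qquad W=\min\Big\{\Big\lfloor\frac Mq\Big\rfloor,\ 1+\Big\lfloor\frac1{10w}\Big\rfloor\Big\}.$$

Form $W$ disjoint groups of $q$ agents, and give the remaining agents zero loss. Group $g$ has threshold $z_g=0.4+2w(g-1)\in[0.4,0.6]$. In problem $+$, it uses Low if $Z>z_g$ and High otherwise. In problem $-$, the schedules are exchanged. For a member of group $g$,

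$$L_m^+=\kappa-\frac\kappa2\Pr\nolimits_\vartheta(Z>z_g),\qquad L_m^++L_m^-=\frac{3\kappa}2.$$

The monotonicity claim follows from that of $p$.

*Reversibility.* At most one group satisfies $|p(\vartheta)-z_g|<w$. Let $\mathcal B(\theta)$ be that group, or the empty set if there is none. For any other group, Hoeffding's inequality shows that a trajectory selects the schedule corresponding to $Z=p(\vartheta)$, except with probability $e^{-2Iw^2}=\delta/(2Mn)$.

Compare a member's message with the one computed from the same trajectories using that schedule throughout. In either problem, the message law is within $N\delta/(2Mn)$ of $\nu_N$. The two laws are therefore within $N\delta/(Mn)\le\delta/(MK)$ of each other.

*The range.* Uniformly in $I\ge1$ and $z\in[0.4,0.6]$,

$$\Pr\nolimits_0(Z>z)-\Pr\nolimits_\pi(Z>z)\ge c.$$

For large $I$, Hoeffding's inequality gives the lower bound $1-2e^{-2I/225}$. The remaining values of $I$ give finitely many differences of binomial tails, all strictly positive. Hence $\Delta\ge cqW/M$. Since $W\ge\frac12\min\{M/q,\,1+1/(10w)\}$, the theorem follows. ∎

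**Remark 1.** The same bound on $\Delta$, with $Q=J$, holds in a one-step game of independent softmax learners whose estimators subtract the batch-mean loss. Take $d=J$ and $\mu_j(a)\propto e^{a\theta_j}$ for $a=\pm1$. Let $Z$ be the fraction of $+1$ actions, and use the losses $\mathbf 1\{Z\le z_g\}$ and their complements. An agent with $|\mathbb EZ-z_g|\ge w$ sends exactly zero, except with probability $Ne^{-2Jw^2}$. The reversibility and range arguments then apply with $I=J$.

### 5.2. Rounded gradients

For an infinite horizon, threshold losses are not sharp enough. We use losses paid late in the trajectory to build steps whose derivatives decay doubly exponentially.

Take $\phi=1$, and let the state record the whole history. Divide time into blocks of $u=\lfloor H\rfloor$ steps, each containing $I=Ju\ge Q/2$ draws. Let $\alpha_j$ be the argument of the sum of $e^{\mathrm ia}$ over block $j$. Then $\alpha_j=\vartheta+\zeta_j$ modulo $2\pi$, where the $\zeta_j\in(-\pi,\pi]$ are independent and have a common symmetric law that does not depend on $\vartheta$.

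The block average $Y$ of $e^{\mathrm i\xi}$ has argument $\zeta$ and mean $y_0=\mathbb E\cos\xi>0$, and $\mathbb E|Y-y_0|^2\le1/I$. Also,

$$|Y-y_0|\ge y_0\sin\big(\min\{|\zeta|,\pi/2\}\big)\ge y_0|\zeta|/\pi.$$

Thus $\mathbb E\zeta^2\le C_1/I$ with $C_1=\pi^2/y_0^2$. Put $\Lambda=\lfloor\sqrt{I/C_1}\rfloor$ and $\lambda=\Lambda/3$, and suppose that $\Lambda\ge3$. For integers $|\omega|\le\Lambda$, the numbers $\rho_\omega=\mathbb E\cos(\omega\zeta)$ satisfy

$$\mathbb Ee^{\mathrm i\omega\alpha_j}=\rho_\omega e^{\mathrm i\omega\vartheta},\qquad1\ge\rho_\omega\ge1-\frac{\omega^2}{2\Lambda^2}\ge\frac12. \tag{7}$$

Let $X$ have density $\psi(x)\propto e^{-\cosh x}$. For $z\in[1,2]$, define

$$F_z(\vartheta)=\Pr\big(\vartheta+X/\lambda\in[-z,z]+2\pi\mathbb Z\big).$$

The following lemma realizes this function as an objective.

**Lemma 4.** *If $\Lambda\ge3$, there is a loss with values in $[0,1]$ whose objective is $\frac12-\kappa F_z(\vartheta)$, where $\kappa\ge c$ does not depend on $z$.*

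*Proof.* Let $\hat\psi(x)=\mathbb Ee^{\mathrm ixX}$. Symmetry gives $|1-\hat\psi(x)|\le Cx^2$. Shifting the contour of integration to imaginary part $\pm1$ gives $|\hat\psi(x)|\le Ce^{-|x|}$, since $\cos1>0$. We therefore have the absolutely convergent expansion

$$F_z(\vartheta)=\sum_{\omega\in\mathbb Z}\chi_\omega\hat\psi(\omega/\lambda)e^{\mathrm i\omega\vartheta},\qquad\chi_0=\frac z\pi,\quad\chi_\omega=\frac{\sin(\omega z)}{\pi\omega}\ \ (\omega\neq0).$$

We estimate the low frequencies from the first block, by

$$U_1=\sum_{|\omega|\le\Lambda}\chi_\omega\frac{\hat\psi(\omega/\lambda)}{\rho_\omega}e^{\mathrm i\omega\alpha_1}.$$

By (7), $|\hat\psi(\omega/\lambda)/\rho_\omega-1|\le C\omega^2/\Lambda^2$. Hence $U_1$, which is real, differs by at most $C$ from $\sum_{|\omega|\le\Lambda}\chi_\omega e^{\mathrm i\omega\alpha_1}$. That sum is bounded by an absolute constant, because the partial sums of $\sum_{\omega\ge1}\sin(\omega x)/\omega$ are uniformly bounded. Thus $|U_1|\le C$.

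Higher frequencies use more blocks. For $B\ge2$ and $(B-1)\Lambda<|\omega|\le B\Lambda$, fix integers $\omega_1,\dots,\omega_B$ with sum $\omega$ and $|\omega_j|\le\Lambda$. Define

$$U_B=\operatorname{Re}\sum_{(B-1)\Lambda<|\omega|\le B\Lambda}\chi_\omega\hat\psi(\omega/\lambda)\prod_{j=1}^B\frac{e^{\mathrm i\omega_j\alpha_j}}{\rho_{\omega_j}}.$$

There are $2\Lambda$ terms, each of modulus at most $C\Lambda^{-1}e^{-3(B-1)}2^B$. Consequently, $|U_B|\le C_24^{-B}$ for all $B\ge1$, with an absolute constant $C_2$. Independence and (7) give $\sum_{B\ge1}\mathbb EU_B=F_z(\vartheta)$.

Charge $1/2$ throughout block 1. At each time $t$ in block $B+1$, when $U_B$ is already determined by the state, charge

$$\frac12-\frac{\gamma^{-t}U_B}{8C_2}.$$

Since $\gamma^H\ge1/4$, we have $\gamma^{-t}\le4^{B+1}$, so this loss lies in $[0,1]$. Substituting in (1) proves the claim with $\kappa=u/(8C_2H)\ge1/(16C_2)$. ∎

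**Theorem 3.** *In the rounded setting, for all $d\ge1$ and $b\ge\max\{2,\log Q\}$, there is a $0$-reversible pair with policies (3) and*

$$\Delta\ge c\min\Big\{1,\frac qM\Big(1+\frac{\sqrt Q}{\log b}\Big)\Big\}.$$

*Proof.* If $Q$ is below a suitable absolute constant, use the pair in (6). Otherwise, $\lambda\ge1$ is of order $\sqrt Q$, and $\Pr(|X|>\lambda)\le1/4$. For a large absolute constant $C_3$, put

$$w=\frac{C_3\log b}\lambda,\qquad W=\min\Big\{\Big\lfloor\frac Mq\Big\rfloor,\ 1+\Big\lfloor\frac1{2w}\Big\rfloor\Big\}.$$

Form $W$ disjoint groups of $q$ agents, and let $z_g=1+2w(g-1)\in[1,2]$. Group $g$ has the loss of Lemma 4 for $z_g$ in problem $+$, and one minus that loss in problem $-$. All other agents have zero loss. Then $L^++L^-$ is constant.

Reduce $\vartheta$ modulo $2\pi$ to $[-\pi,\pi]$. At most one group satisfies $\big||\vartheta|-z_g\big|<w$. Let $\mathcal B(\theta)$ be that group, or the empty set if there is none. We have

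$$F_z'(\vartheta)=\lambda\sum_{j\in\mathbb Z}\big[\psi(\lambda(\vartheta+z+2\pi j))-\psi(\lambda(\vartheta-z+2\pi j))\big].$$

For every other group, both $\vartheta+z_g$ and $\vartheta-z_g$ are at distance at least $w$ from $2\pi\mathbb Z$. Therefore

$$|F_{z_g}'(\vartheta)|\le C\lambda\sum_{j\ge0}\exp\big(-\tfrac12e^{\lambda(w+2\pi j)}\big)\le C\lambda\exp\big(-\tfrac12b^{C_3}\big)<2^{-b-1}.$$

The last step uses $\lambda\le\sqrt Q\le e^b$ and the choice of $C_3$. Hence all agents outside $\mathcal B(\theta)$ send exactly zero in both problems, and the pair is $0$-reversible.

Finally, $F_z(0)\ge3/4$ and $F_z(\pi)\le1/4$ for $z\in[1,2]$. Thus $\Delta\ge\kappa qW/(2M)$, which gives the stated bound. ∎

### 5.3. The optimal rates

From the above results, we have the following characterization.

**Theorem 4.** *In either setting, under Assumptions 1 and 2 and condition (4),*

$$\mathcal R\asymp\min\Big\{1,\frac qM\Big(1+\frac{\sqrt Q}\Gamma\Big)\Big\},\qquad\mathcal R_{\rm fix}\asymp\frac qM,$$

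*where the implied constants are absolute.*

*Proof.* The upper bounds follow from Theorem 1 and $\mathcal E\le1$. The lower bound on $\mathcal R_{\rm fix}$ is (6). For $\mathcal R$, apply Lemma 3 to Theorem 2 with $\delta=1/2$, or to Theorem 3. Condition (4) gives $\log(4Mn)\le C\log n$ in the first case, and $b\ge\max\{2,\log Q\}$ in the second. ∎

This theorem identifies how many moving attackers can be tolerated. For $J=M$, along any sequence satisfying (4), vanishing excess loss is achievable if and only if

$$q=o\big(\min\{M,\sqrt{M\log n/T}\}\big)\ \text{ (sampled)},\qquad q=o\big(\min\{M,\sqrt{M(1-\gamma)}\,\log b\}\big)\ \text{ (rounded)}.$$

The next result shows that the stationarity criterion of [1] can miss the difference between fixed and moving attackers.

**Proposition 1.** *Consider the rounded setting under Assumptions 1 and 2, with $d=1$, $b\ge\log_2M$, and $Q$ larger than an absolute constant. Allow any output $\hat\theta\in\mathbb R$. The minimax value of $\mathbb E|L'(\hat\theta)|$ is of order $q\sqrt Q/M$, for both fixed and moving attackers.*

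*Proof.* For the lower bound, use the MDP of Section 5.2. At all times $t\ge u$, give $q$ agents the loss $(1+\cos\Lambda\alpha_1)/2$ in one problem and $(1+\sin\Lambda\alpha_1)/2$ in another. All other losses are zero. Fixed attackers make these agents send zero, so the problems are indistinguishable. By (7), at every $\vartheta$ the two values of $|L'|$ sum to

$$\frac qM\cdot\frac{\gamma^u\rho_\Lambda\Lambda}2\big(|\sin\Lambda\vartheta|+|\cos\Lambda\vartheta|\big)\ge\frac{q\Lambda}{16M}.$$

For the upper bound, clip the reports to $[-24\sqrt Q,24\sqrt Q]$ and average them. By Lemma 1, this estimates $L'$ to within $48q\sqrt Q/M+2^{-b}$ in every round. Since $0\le L\le1$, some point of $[0,M]$ has $|L'|\le1/M$. Lemma 1 and Cauchy's estimate also give $|L''|\le CQ$. Query a grid of spacing $1/(MQ)$ on $[0,M]$, and return the point whose estimate has the smallest absolute value. It satisfies $|L'|\le Cq\sqrt Q/M$. ∎

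The lower bound in this proof does not depend on the message format. In particular, under the assumptions of [1] alone, the error term in its stationarity bound cannot be made to vanish by increasing $N$, $T$ and $K$.

**Remark 2.** The restriction to gradient messages is essential. Suppose each agent also reports its empirical normalized loss, or its rounded value $L_m(\theta)$. Query each point of $\Theta_0$ once, clip these reports to $[0,1]$, and average them. As in Theorem 1, with probability at least $1-1/M$ all the averages are within $q/M+\eta$ of $L$. Under (4), their minimizer has expected excess loss $O(q/M)$, even against moving attackers.

## 6. CONCLUSION

In this paper, we have determined the optimal excess loss of gradient-based cooperative RL under Byzantine attacks, for analytic policies with bounded scores and budgets satisfying (4). Attackers who move after seeing the broadcast multiply the cost of fixed attackers by a factor of order $1+\sqrt Q/\Gamma$, until the excess loss becomes constant. We have shown that no aggregation rule or other change at the controller avoids this factor, whereas reporting one loss value with each gradient removes it.

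## 7. REFERENCES

[1] X. Cao and L. Lai, "MMPG: Median-based multi-agent policy gradient method robust to Byzantine attackers."

[2] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," in *Proc. Intl. Conf. on Learning Representations*, 2022.

[3] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," *Advances in Neural Information Processing Systems*, 2023.

[4] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," *arXiv:2503.16337*, 2025.

[5] B. Ruan, X. Wang, and Y.-F. Liu, "Byzantine-robust distributed SGD: A unified analysis and tight error bounds," *arXiv:2604.10179*, 2026.

[6] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *Proc. Intl. Conf. on Machine Learning*, 2021.

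[7] R. Dorfman, N. Yehya, and K. Y. Levy, "Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers," in *Proc. Intl. Conf. on Machine Learning*, 2024.

[8] X. Fan, Y. Ma, Z. Dai, W. Jing, C. Tan, and B. K. H. Low, "Fault-tolerant federated reinforcement learning with theoretical guarantee," *Advances in Neural Information Processing Systems*, 2021.

[9] S. Ganesh, J. Chen, G. Thoppe, and V. Aggarwal, "Global convergence guarantees for federated policy gradient methods with adversaries," *Transactions on Machine Learning Research*, 2024.

[10] S. Maity and A. Mitra, "Learning from unreliable trajectories: Adversarially-robust federated Q-learning," *arXiv:2610.06918*, 2026.

[11] N. Sangsiri and Y. Tao, "Distributed learning with adversarial gradient perturbations," *arXiv:2605.03313*, 2026.

[12] D. Kane, S. Karmalkar, and E. Price, "Robust polynomial regression up to the information theoretic limit," in *Proc. IEEE Symp. on Foundations of Computer Science*, 2017.

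[13] D. Batenkov, L. Demanet, and H. N. Mhaskar, "Stable soft extrapolation of entire functions," *Inverse Problems*, vol. 35, 015011, 2019.

[14] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," *BIT Numerical Mathematics*, vol. 60, 2020.

[15] J. Baxter and P. Bartlett, "Infinite-horizon policy-gradient estimation," *Journal of Artificial Intelligence Research*, vol. 15, pp. 319–350, 2001.
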